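# How Many Outputs It Takes to Act or Ask: Convex Losses for Deferral Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn, from confounded observational data, a policy that either assigns one of $K$ treatments or defers to a human expert. Ghoummaid and Shalit [2024] estimate bounds on the potential outcomes and then minimize a convex loss. Their generalization bound inherits the first-stage error $n^{-1/(2+r)}$, where $0<r<2$. We ask whether a single convex loss of the raw data can do the whole job, and how many model outputs it needs.

For bounded outcomes under the marginal sensitivity model, we construct a jointly convex loss with $4K-1$ outputs whose excess risk upper bounds the regret in worst-case policy value. We prove that $4K-1$ is optimal when deferral carries any positive fee small enough for deferral to be useful: with fewer outputs, no convex loss has a regret bound better than a square root. The gap is also statistical. For every consistent convex loss with fewer outputs and attained minima, there is a well-specified finite class on which empirical risk minimization falls below the expert by order $n^{-1/(2+r)}$ with constant probability, while our loss has regret $O(n^{-1/2})$. With no fee, these lower bounds hold for fewer than $4K-4$ outputs.

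## 1 Introduction

Records of human decisions are often confounded, because the decision-maker saw things that were not recorded. This gives a model trained on such records a good reason to hand some cases back to the human.

Ghoummaid and Shalit [2024] learn when to do so by adapting the convex deferral loss of Mozannar and Sontag [2020]. In supervised learning, that loss is computed directly from the data. In the causal problem the labels are missing, so their method, CARED, first estimates bounds on the potential outcomes and builds costs from them. The error of this first stage, assumed to be $n^{-1/(2+r)}$, enters their Theorem 2 at first order.

We show that the first stage can be removed, and we determine the price in model outputs. Our target is the worst-case value of the joint machine-expert system. For outcomes in $[0,1]$, a confounding level $\Lambda>1$, and a positive deferral fee at which deferral can be useful, the results are as follows.

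| Outputs $d$ | For $K=2$ | Best regret bound for a convex loss with excess risk $x$ |
|---|---|---|
| $d\le 3K-2$ | at most 4 | none, as no such loss is consistent |
| $d=3K-1$ | 5 | no better than order $\sqrt x$ (consistency is left open) |
| $3K\le d\le 4K-2$ | 6 | order $\sqrt x$, attained under overlap |
| $d\ge 4K-1$ | 7 or more | $x$ is attained |

The count $4K-1$ has a simple reading. A doubly robust pipeline fits $K$ policy coordinates, $K-1$ propensities, $K$ quantiles and $K$ tilted means. Theorem 1 shows that, in the right coordinates, this whole pipeline is one convex problem, and Theorem 2 gives its generalization bounds. Theorems 3 and 4 show that, at such a fee, no convex loss keeps these guarantees with even one output fewer. The rate $n^{-1/(2+r)}$ then returns, even when the learner chooses between only two constant policies.

## 2 Related work

Kallus and Zhou [2021] learn policies under the marginal sensitivity model (MSM) of Tan [2006]. Gao and Yin [2023] add deferral, with a fee for consulting the expert. Both use previously estimated propensities. Sharp MSM bounds and their doubly robust scores are due to Dorn and Guo [2023] and Dorn et al. [2025], and Oprescu et al. [2023] estimate the conditional bounds.

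The strongest policy learning guarantees we know for the sharp value are those of Hess et al. [2026] and Jin et al. [2025]. The latter also consider self-selection as a policy option. Both fit nuisance functions first and then optimize a debiased objective, so the rate $n^{-1/2}$ is not itself new. Our contribution is to obtain it from one convex loss and to find how many outputs this requires. Shi et al. [2019] and Chernozhukov et al. [2022] train nuisance functions jointly, for effect estimation without hidden confounding.

Ramaswamy and Agarwal [2016] and Finocchiaro et al. [2021] bound the dimension of convex surrogates by finding affine sets of distributions that share a minimizer. Lemma 2 below is a version of their argument. Their bounds concern consistency alone, so they cannot separate $3K$ outputs from $4K-1$. Frongillo and Waggoner [2021] prove a square-root barrier for losses that are locally smooth and strongly convex. We assume neither property.

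Cao et al. [2025] obtain linear regret bounds by conjugating the sum of a regularizer and the negative target Bayes risk, and we borrow this idea. Their target risk is linear in the data distribution. Ours is neither linear nor convex, so the regularizer must also restore convexity.

## 3 Setup

We observe $n$ independent copies of $(X,A,Y)$, where $A\in[K]$ is the expert's action, $K\ge2$, and $Y=Y(A)\in[0,1]$. Higher outcomes are better. Fix $\Lambda>1$ and a deferral fee $c\in[0,1]$. The fee can also be read as the Lagrange multiplier of a limit on the deferral rate.

**Assumption 1** (MSM). For each $a$, the law of $Y(a)$ given $(X,A\ne a)$ has a density in $[\Lambda^{-1},\Lambda]$ with respect to its law given $(X,A=a)$.

A **local law** $P$ is a law of $(A,Y)$ with $e_a=P(A=a)>0$ for all $a$. We write $P_x$ for the local law at $X=x$. Define

$$m_a=\mathbb E[Y\mathbb I_{A=a}],\qquad \nu_a=\sum_{j\ne a}m_j,$$

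$$\rho_a=\min\big\{\mathbb E[\omega(Y)Y\mid A=a]:\ \Lambda^{-1}\le\omega\le\Lambda,\ \mathbb E[\omega(Y)\mid A=a]=1\big\}.$$

The worst-case values of treating with $a$ and of deferring, and their difference, are

$$v_a=m_a+(1-e_a)\rho_a,\qquad v_\perp=\sum_j m_j-c,\qquad g_a=v_a-v_\perp=(1-e_a)\rho_a-\nu_a+c. \tag{1}$$

For $K=2$, $v_a(P_x)$ is the sharp lower bound $Y^-(x,a)$ used by CARED [Dorn et al., 2025, Oprescu et al., 2023].

A randomized decision is a vector $p\in\mathcal D=\{p\in\mathbb R_+^K:\sum_a p_a\le1\}$. It defers with probability $p_\perp=1-\sum_a p_a$. Let

$$v(p,P)=\sum_a p_av_a+p_\perp v_\perp,\qquad \mathrm{reg}(p,P)=\max_{p'\in\mathcal D}v(p',P)-v(p,P).$$

A **policy** $\pi:\mathcal X\to\mathcal D$ has **worst-case value** $V(\pi)=\mathbb E\,v(\pi(X),P_X)$. This value is attained when each missing potential outcome is drawn from its least favorable law. The policy $\pi_\perp$ that always defers has an identified value. Hence $V(\pi)\ge V(\pi_\perp)$ says exactly that $\pi$ is no worse than always deferring under every distribution compatible with the data and Assumption 1.

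Deferral can be strictly better than all treatments only if

$$c<c^*=\Big(1-\frac1K\Big)\frac{\Lambda-1}{\Lambda+1},$$

as we check in Appendix A.1.

**Definition 1** (Convex surrogate). A convex surrogate with $d$ outputs consists of a convex set $\mathcal S\subseteq\mathbb R^d$, a real-valued loss $\ell(s;a,y)$ that is convex in $s\in\mathcal S$, and an arbitrary link $\psi:\mathcal S\to\mathcal D$. These may depend on $K,\Lambda,c$, but not on the data distribution. We require $L(s,P)=\mathbb E_P\ell(s;A,Y)$ and $\underline L(P)=\inf_sL(s,P)$ to be finite, and write $\mathrm{ex}(s,P)=L(s,P)-\underline L(P)$. The surrogate is **consistent** if, for each $P$, $\mathrm{ex}(s_l,P)\to0$ implies $\mathrm{reg}(\psi(s_l),P)\to0$.

## 4 A Plug-In Surrogate

We begin with a baseline. Put $\tau=1/(1+\Lambda)$ and

$$H(t,u,y)=u+\min\{\Lambda(ty-u),\ \Lambda^{-1}(ty-u)\},\qquad h(q,y)=H(1,q,y).$$

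The function $H$ is jointly concave in $(t,u)$, and $H(t,tq,y)=t\,h(q,y)$ for $t\ge0$.

**Lemma 1.** *For all real $t,u$, we have $\mathbb E[H(t,u,Y)\mid A=a]\le t\rho_a$. Equality holds if $t\ge0$ and $u=tq_a$, where $q_a$ is a $\tau$-quantile of $Y$ given $A=a$.*

At $t=1$ this is the known dual form of the bound [Rockafellar and Uryasev, 2000, Dorn et al., 2025]. Working with $u=tq$ is the standard perspective substitution.

For outputs $(t,z,u)\in\mathbb R^{3K}$, define

$$\ell^\circ(t,z,u;a,y)=\tfrac12t_a^2+\tfrac12\|z\|^2-y\sum_{j\ne a}z_j-H(t_a+z_a,u_a,y).$$

The link gives treatment $a$ the score $t_a-z_a+c$, gives deferral the score $0$, and picks the largest.

**Proposition 1.** *This convex surrogate with $3K$ outputs satisfies $\mathrm{reg}(\psi(s),P)\le4\sqrt{\mathrm{ex}(s,P)/\min_ae_a}$. In particular, it is consistent.*

## 5 Method

### 5.1 A jointly convex objective

The model outputs $s=(p,t,u,w)$. Here $p\in\mathcal D$ is the decision itself, and $t,u,w\in\mathbb R^K$ with $w_K=0$. This makes $4K-1$ outputs. Define

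$$\Phi_p(e,b)=\sum_a\frac{b_a^2+p_a(1-e_a)b_a+1}{e_a},\qquad \Omega(p,t,w)=\sup_{e,b}\{w\cdot e+t\cdot b-\Phi_p(e,b)\}.$$

The supremum is over positive probability vectors $e$ and over $0\le b_a\le e_a$, and it does not involve the data. Our loss is

$$\ell^*(s;a,y)=\Omega(p,t,w)-w_a-H(t_a,u_a,y)-(p_a+p_\perp)y+c\,p_\perp, \tag{2}$$

with link $\psi(s)=p$. For fixed $e$, the maximizing $b$ has a closed form. For $K=2$, evaluating $\Omega$ is therefore a one-dimensional concave maximization.

**Algorithm 1** (One-stage policy learner)

1. Input the data and a class $\mathcal F$ of output functions $f=(\pi_f,t,u,w)$.
2. Find $\hat f\in\arg\min_{f\in\mathcal F}\sum_i\ell^*(f(X_i);A_i,Y_i)$.
3. Output $\hat\pi=\pi_{\hat f}$.

Step 2 is a convex program whenever $\mathcal F$ is convex.

### 5.2 What the outputs represent

Take a decision $p$, guesses $\hat q,\hat\rho\in[0,1]^K$, and a positive probability vector $\hat e$. Put $\hat\alpha_a=1/\hat e_a$. Let $\theta(p,\hat q,\hat e,\hat\rho)$ be the output with decision $p$ and

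$$t_a=2\hat\rho_a+p_a(\hat\alpha_a-1),\qquad u_a=t_a\hat q_a,\qquad w_a=\tilde w_a-\tilde w_K, \tag{3}$$

where $\tilde w_a=-(\hat\rho_a^2+p_a\hat\rho_a\hat\alpha_a+\hat\alpha_a^2)$. Writing $h=h(\hat q_a,y)$, we show in Appendix A.3 that the loss at this output is

$$-\Big[\sum_jp_j\hat\rho_j+p_a\{\hat\alpha_a(h-\hat\rho_a)+y-h\}+p_\perp(y-c)\Big]+\big[\hat\rho_a^2-2\hat\rho_ah\big]+\Big[\hat\alpha_a^2-2\sum_j\hat\alpha_j\Big]. \tag{4}$$

The first bracket is the doubly robust score of Dorn et al. [2025]. The second is a joint loss for the quantile and tilted mean, of the type studied by Fissler and Ziegel [2016]. The third is the Riesz loss for inverse propensities [Chernozhukov et al., 2022]. The change of variables (3) turns their sum into the convex function (2).

## 6 Theoretical Guarantees

Section 6.1 shows that $\ell^*$ represents the worst-case value exactly, and Section 6.2 gives generalization bounds. Sections 6.3 and 6.4 show what is lost with fewer outputs. The remaining proofs are in the appendices.

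### 6.1 Consistency

Let $R(P)=\sum_a(e_a\rho_a^2+1/e_a)$. This quantity does not depend on the decision.

**Theorem 1** (Exact convex representation). *The loss $\ell^*$ is jointly convex and $G$-Lipschitz in $s$, with $G=2\sqrt K+2\Lambda+3$. For every local law $P$ and every $p\in\mathcal D$,*

$$\min_{t,u,w}L\big((p,t,u,w),P\big)=-v(p,P)-R(P). \tag{5}$$

*Consequently, $\mathrm{reg}(\psi(s),P)\le\mathrm{ex}(s,P)$ for all $s$ and $P$.*

Because (5) holds for each $p$, the loss also identifies the best policy in any restricted class, provided the auxiliary outputs are unrestricted.

We measure the error of the auxiliary outputs by the slack $\mathcal E(s,P)=L(s,P)+v(p,P)+R(P)\ge0$. At $s=\theta(p,\hat q,\hat e,\hat\rho)$, with $\alpha_a=1/e_a$, it equals

$$\sum_ae_a\Big[(\hat\rho_a-\rho_a)^2+p_a(\hat\rho_a-\rho_a)(\hat\alpha_a-\alpha_a)+(\hat\alpha_a-\alpha_a)^2+t_a\Delta_a\Big]. \tag{6}$$

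Here $\Delta_a=\rho_a-\mathbb E[h(\hat q_a,Y)\mid A=a]\ge0$ is the excess quantile loss. We write $\mathcal E(f)=\mathbb E\,\mathcal E(f(X),P_X)$.

### 6.2 Generalization bounds

**Assumption 2** (Overlap). $e_a(x)\ge\eta>0$ for all $a$ and $x$.

Let $\mathcal R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i,j}\sigma_{ij}f_j(X_i)$, where the $\sigma_{ij}$ are independent random signs. Suprema are assumed measurable.

**Theorem 2** (Generalization). *Under Assumption 2, each of the following holds for Algorithm 1 with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$.*

*(a) If all outputs of $\mathcal F$ have Euclidean norm at most $B$, then*

$$V(\pi_f)-V(\hat\pi)\le\mathcal E(f)+6G\,\mathcal R_n(\mathcal F)+3GB\sqrt{\frac{\log(2/\delta)}n}.$$

*(b) Suppose $\mathcal F$ consists of $M$ functions $\theta(\pi,\hat q,\hat e,\hat\rho)$ with $\hat e_a\ge\eta$, among which at most $M_0$ distinct pairs $(\pi,\hat q)$ occur. Then, with $C=C(K,\Lambda,\eta)$,*

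$$V(\pi_f)-V(\hat\pi)\le2\mathcal E(f)+C\left(\sqrt{\frac{\log(4M_0/\delta)}n}+\frac{\log(4M/\delta)}n\right).$$

These bounds concern the policy value and assume no first-stage rate. The comparator $\pi_f$ may be the expert or a machine-only policy, and $\mathcal E(f)$ is the approximation error of its auxiliary outputs. In (b), the complexity of the propensities and tilted means is paid at the rate $1/n$.

### 6.3 Fewer outputs force a square root

For the lower bounds, let $0\le c<c^*$. Put $k=K$ if $c>0$, and $k=K-1$ if $c=0$. Set

$$N=K-1+3k=\begin{cases}4K-1,&c>0,\\ 4K-4,&c=0.\end{cases}$$

**Theorem 3** (Square-root barrier). *Let $0\le c<c^*$, and consider any consistent convex surrogate with $d$ outputs.*

*(a) We have $d\ge N-k$. For $c>0$, this reads $d\ge3K-1$.*

*(b) If $d<N$, there is $\gamma>0$ with the following property. For every sufficiently small $x>0$, there are an output $s$ and a local law $Q$, with all propensities at least $1/(2K)$, such that*

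$$\mathrm{ex}(s,Q)\le x\qquad\text{and}\qquad\mathrm{reg}(\psi(s),Q)\ge\gamma\sqrt x .$$

For exact representations, the fee does not matter.

**Corollary 1.** *Let $c\in[0,1]$. Suppose the outputs of a convex surrogate include the decision $p\in\mathcal D$, and the infimum of $L$ over the other outputs is $-v(p,P)$ plus a function of $P$ alone. Then $d\ge4K-1$.*

*Proof.* Pick $c'\in(0,c^*)$ and add $(c'-c)p_\perp$ to the loss. The result is convex and satisfies $\mathrm{reg}\le\mathrm{ex}$ at the fee $c'$. Apply Theorem 3(b). ∎

### 6.4 The barrier is statistical

A weak regret bound could be an artifact of the analysis. We now show that the learned policy itself suffers.

A **model** is a map $x\mapsto P_x$. Suppose a surrogate attains its minima, and fix any rule $s(P)\in\arg\min_sL(s,P)$. Given a finite list of models, the **surrogate learner** minimizes the empirical loss over the listed functions $x\mapsto s(P_x)$, and then applies the link.

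**Theorem 4** (Statistical lower bound). *Let $0\le c<c^*$. There are $\gamma>0$ and $J_0$, depending only on $K,\Lambda,c$, such that the following holds. Take any consistent convex surrogate with $d<N$ outputs and attained minima, any rule $s(\cdot)$, and any integers $J_0\le J\le n$. With $X$ uniform on $[J]$, there is a list of at most $2^J+1$ models, containing the true one, such that:*

1. *All propensities are at least $1/(2K)$, and all models have the same constant lowest $\tau$-quantiles.*
2. *The true model is constant in $x$. All other models have one and the same treatment as their unique optimal decision everywhere.*
3. *With probability at least $\gamma$, the surrogate learner returns a policy with*

$$V(\hat\pi)\le V(\pi_\perp)-\gamma\sqrt{J/n}.$$

**Corollary 2** (Separation). *Let $0<r<2$ and $J=\lceil n^{r/(2+r)}\rceil$. For large $n$, on the list of Theorem 4, the given surrogate falls below $V(\pi_\perp)$ by at least $\gamma n^{-1/(2+r)}$ with probability at least $\gamma$. On the same list, $\ell^*$ achieves $\sup_\pi V(\pi)-\mathbb EV(\hat\pi)=O(n^{-1/2})$, using the rule $s(P)=\theta(p,q,e,\rho)$ with $p$ an optimal decision and $q$ the lowest $\tau$-quantiles.*

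*Proof.* The first claim is Theorem 4. For the second, apply Theorem 2(b) with $M_0\le2$ and $M\le2^J+1$. The true model supplies an optimal policy with zero slack, and $J/n=O(n^{-1/2})$. Integrate over $\delta$. ∎

## 7 Discussion

Under the MSM with bounded outcomes, learning when to defer can be posed as a single convex problem on the raw data. When deferral has a positive fee below $c^*$, beating the square root takes exactly $4K-1$ outputs.

The reason is geometric. The laws at which all decisions tie form a curved surface that contains many lines. A loss with too few outputs has a minimal risk that is affine along one of these lines. The tangent plane of the surface turns along that line, and the loss cannot follow it to first order.

**Limitations and future work.** The lower bounds concern one-stage convex losses. They do not apply to multi-stage procedures such as CARED, and they are not minimax bounds over all learners. Two counts remain open. At a positive fee, consistency alone needs either $3K-1$ or $3K$ outputs. At zero fee with a general link, the threshold for beating the square root lies between $4K-4$ and $4K-1$. We assume that the expert behaves in the same way after deployment, and we have not evaluated the loss empirically.

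## References

Y. Cao, H. Bao, L. Feng, and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025.

V. Chernozhukov, W. Newey, V. Quintas-Martínez, and V. Syrgkanis. RieszNet and ForestRiesz: Automatic debiased machine learning with neural nets and random forests. *ICML*, 2022.

J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 2023.

J. Dorn, K. Guo, and N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA*, 2025.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

T. Fissler and J. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 2016.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

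R. Gao and M. Yin. Confounding-robust policy improvement with human-AI teams. arXiv:2310.08824, 2023.

M. Ghoummaid and U. Shalit. When to act and when to ask: Policy learning with deferral under hidden confounding. *NeurIPS*, 2024.

K. Hess, D. Frauen, V. Melnychuk, and S. Feuerriegel. Efficient and sharp off-policy learning under unobserved confounding. *ICLR*, 2026.

Z. Jin, G. Xu, X. Zheng, and Y. Zhou. Policy learning under unobserved confounding: A robust and efficient approach. arXiv:2507.20550, 2025.

N. Kallus and A. Zhou. Minimax-optimal policy learning under unobserved confounding. *Management Science*, 2021.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. *ICML*, 2020.

M. Oprescu, J. Dorn, M. Ghoummaid, A. Jesson, N. Kallus, and U. Shalit. B-learner: Quasi-oracle bounds on heterogeneous causal effects under hidden confounding. *ICML*, 2023.

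H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

C. Shi, D. Blei, and V. Veitch. Adapting neural networks for the estimation of treatment effects. *NeurIPS*, 2019.

Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

## A Proofs for the Constructions

### A.1 The dual form and the range of fees

*Proof of Lemma 1.* Condition on $A=a$. Every feasible weight satisfies $H(t,u,y)\le u+\omega(y)(ty-u)$, so $\mathbb EH\le t\,\mathbb E[\omega Y]$.

Let $\omega^*$ equal $\Lambda$ below $q_a$ and $\Lambda^{-1}$ above it. Since $\Lambda\tau+\Lambda^{-1}(1-\tau)=1$, its value at $q_a$ can be chosen in $[\Lambda^{-1},\Lambda]$ so that $\mathbb E\omega^*=1$. Then $h(q_a,y)=q_a+\omega^*(y)(y-q_a)$. Hence $\mathbb E[\omega^*Y]=\mathbb Eh(q_a,Y)\le\mathbb E[\omega Y]$ for every feasible $\omega$, and so $\mathbb E[\omega^*Y]=\mathbb Eh(q_a,Y)=\rho_a$. Both claims follow. ∎

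For the range of fees, let $\mu_a=m_a/e_a$. On $[\Lambda^{-1},\Lambda]$, we have $(1-\omega)_+\le(\Lambda-\omega)/(\Lambda+1)$. Therefore $\mu_a-\rho_a=\mathbb E[(1-\omega^*)Y\mid A=a]\le(\Lambda-1)/(\Lambda+1)$, and

$$\sum_ae_ag_a=c-\sum_ae_a(1-e_a)(\mu_a-\rho_a)\ge c-c^*.$$

If $c\ge c^*$, some treatment is thus at least as good as deferral.

### A.2 The plug-in surrogate

*Proof of Proposition 1.* Put $z_a^*=\nu_a+e_a\rho_a$. By Lemma 1,

$$L\ge\sum_a\Big[\tfrac12e_at_a^2-e_a\rho_at_a+\tfrac12z_a^2-z_a^*z_a\Big].$$

Equality holds at $t=\rho$, $z=z^*$, $u_a=(\rho_a+z_a^*)q_a$, and this point minimizes the right side. Hence

$$2\,\mathrm{ex}\ge\sum_a\big[e_a(t_a-\rho_a)^2+(z_a-z_a^*)^2\big].$$

Since $g_a=\rho_a-z_a^*+c$, the regret is at most $2\max_a(|t_a-\rho_a|+|z_a-z_a^*|)$. By Cauchy–Schwarz, this is at most $2\max_a\sqrt{2(1+1/e_a)\,\mathrm{ex}}\le4\sqrt{\mathrm{ex}/\min_ae_a}$. ∎

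### A.3 Consistency

*Proof of Theorem 1.* The function $\Omega$ is finite because $\Phi_p\ge0$. It is a supremum of affine functions of $(p,t,w)$ whose gradients have norm at most $\sqrt K+2$. The terms $-w_a$ and $-H$, and the last two terms of (2) taken together, are convex with Lipschitz constants $1$, $2\Lambda$ and $\sqrt K$. This proves convexity and the Lipschitz bound.

Let $e$ be the true propensity vector and $b_a=e_a\rho_a$. Then $\Phi_p(e,b)=R(P)+\sum_ap_a(1-e_a)\rho_a$. Lemma 1 and the definition of $\Omega$ give

$$L(s,P)\ge\Omega-w\cdot e-t\cdot b-\mathbb E[(p_A+p_\perp)Y]+cp_\perp\ge-R(P)-v(p,P).$$

To obtain equality, write

$$\Phi_p(e,b)=\sum_a\left[\frac{(b_a+p_a/2)^2+1-p_a^2/4}{e_a}-p_ab_a\right].$$

This is convex in $(e,b)$ for $e>0$. At $(\hat e,\hat b)$ with $\hat b_a=\hat e_a\hat\rho_a$, its gradient is the pair $(\tilde w,t)$ from (3). That point therefore attains the supremum defining $\Omega$, and substitution gives

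$$\Omega(p,t,\tilde w)=-\sum_j(p_j\hat\rho_j+2\hat\alpha_j).$$

Adding a constant to all coordinates of $w$ leaves $\Omega-w_a$ unchanged. This proves (4).

Take expectations in (4), using $\mathbb E[h\mid A=a]=\rho_a-\Delta_a$ and $e_a\alpha_a=1$. Adding $v(p,P)+R(P)$ gives (6). This vanishes at the true $(q,e,\rho)$, which proves (5). Finally, (5) gives $\mathrm{ex}(s,P)=\mathrm{reg}(p,P)+\mathcal E(s,P)$. ∎

### A.4 Generalization bounds

*Proof of Theorem 2.* Write $\ell_f=\ell^*(f(X);A,Y)$, $\bar R=\mathbb ER(P_X)<\infty$, and $\mathbb E_n$ for the sample mean. By the definition of the slack,

$$\mathbb E\ell_f=-V(\pi_f)-\bar R+\mathcal E(f). \tag{7}$$

**Part (a).** The functions $\ell_f-\ell^*(0;A,Y)$ are bounded in absolute value by $GB$. The contraction inequality of Maurer [2016] states that composing $\mathcal F$ with $G$-Lipschitz real functions gives Rademacher complexity at most $\sqrt2G\,\mathcal R_n(\mathcal F)$.

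By symmetrization and McDiarmid's inequality, each of the two one-sided uniform deviations is at most

$$2\sqrt2G\,\mathcal R_n(\mathcal F)+GB\sqrt{2\log(2/\delta)/n}$$

with probability at least $1-\delta/2$. Thus $\mathbb E\ell_{\hat f}-\mathbb E\ell_f$ is at most twice this amount. Conclude with (7) and $\mathcal E(\hat f)\ge0$.

**Part (b).** Let $f^\circ$ have the same $(\pi,\hat q)$ as $f$, but the true $(e,\rho)$. By (4), all losses involved are bounded by a constant $C$, and

$$|\ell_f-\ell_{f^\circ}|\le C\sum_a\big(|\hat\rho_a-\rho_a|+|\hat\alpha_a-\alpha_a|\big)(X).$$

Since $x^2+p_axz+z^2\ge(x^2+z^2)/2$ and $t_a\Delta_a\ge0$, equation (6) gives $\mathbb E(\ell_f-\ell_{f^\circ})^2\le C\mathcal E(f)$.

Apply Bernstein's inequality to the $M$ differences $\ell_f-\ell_{f^\circ}$, and Hoeffding's inequality to the at most $M_0$ functions $\ell_{f^\circ}$. With probability at least $1-\delta$, every $f$ satisfies

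$$|(\mathbb E_n-\mathbb E)\ell_f|\le\mathcal E(f)+\epsilon_n,\qquad \epsilon_n=C\Big(\sqrt{\log(4M_0/\delta)/n}+\log(4M/\delta)/n\Big).$$

Here we used $\sqrt{\mathcal E x}\le\mathcal E+x$. By (7),

$$-V(\hat\pi)-\bar R-\epsilon_n\le\mathbb E_n\ell_{\hat f}\le\mathbb E_n\ell_f\le-V(\pi_f)-\bar R+2\mathcal E(f)+\epsilon_n.\qquad∎$$

## B Proofs of the Lower Bounds

Throughout this appendix, $0\le c<c^*$ and we fix a consistent convex surrogate with $d$ outputs.

### B.1 A surface of ties

**The base law.** Let $F$ put masses $\tau/2,\tau/2,(1-\tau)/2,(1-\tau)/2$ on points $y_1<y_2<y_3<y_4$ in $[0,1]$. Its mean $\mu$ and tilted mean $\rho$ satisfy

$$\mu-\rho=\frac{\Lambda-1}{\Lambda+1}\,D,\qquad D=\frac{y_3+y_4-y_1-y_2}2,$$

and $D$ can be any number in $(0,1)$. Define a local law $P^\circ$ with $e_a=1/K$ as follows.

- If $c>0$, give every arm the outcome law $F$ with $D=c/c^*$. Then $g_a=c-c^*D=0$ for all $a$.
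- If $c=0$, take the four points close to $1/2$. Give arms $a<K$ the law $F$, and give arm $K$ the law $F$ shifted down by $(K-1)(\mu-\rho)$. Then (1) gives $g_a=0$ for $a<K$, and $g_K<0$.

In both cases, the optimal decisions are $1,\dots,k$ and $\perp$.

**Coordinates.** Let $y_{a1}<\dots<y_{a4}$ be the support of arm $a$. Let $\Sigma$ be the open simplex of laws with the same $4K$ support points as $P^\circ$. Define

$$b_a=\mathbb E[\mathbb I_{A=a}h(y_{a2},Y)],\qquad b_a'=\mathbb E[\mathbb I_{A=a}h(y_{a3},Y)].$$

The functions $1$, $y$, $h(y_{a2},y)$ and $h(y_{a3},y)$ span the continuous piecewise linear functions with knots $y_{a2},y_{a3}$. They are therefore independent on the four support points. The map $m\mapsto\nu$ is invertible, so $(e,b,b',\nu)$ are affine coordinates on $\Sigma$.

The difference $h(y_{a3},y)-h(y_{a2},y)$ equals $(y_{a3}-y_{a2})(1-\Lambda)$ for $y\le y_{a2}$, and $(y_{a3}-y_{a2})(1-\Lambda^{-1})$ for $y\ge y_{a3}$. Hence $b_a=b_a'$ exactly when $P(Y\le y_{a2}\mid A=a)=\tau$. In that case $y_{a2}$ is the lowest $\tau$-quantile. This holds at $P^\circ$.

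Choose an open ball $O\subset\Sigma$ around $P^\circ$ on which:

- every atom has mass at least some $q_0>0$, and $e_a\ge1/(2K)$;
- one of $y_{a2},y_{a3}$ is a $\tau$-quantile of arm $a$;
- $g_K<0$, if $c=0$.

By Lemma 1, on $O$ we have

$$g_a=(1/e_a-1)\max(b_a,b_a')-\nu_a+c. \tag{8}$$

Let $E$ be the space of signed measures of total mass zero on the support. If $c=0$, we restrict $E$ to those that leave $b_K,b_K',\nu_K$ fixed. In both cases $\dim E=N$.

**Tie laws.** For a probability vector $e$ and $\rho\in\mathbb R^k$, let $P(e,\rho)\in P^\circ+E$ have coordinates

$$b_a=b_a'=e_a\rho_a,\qquad\nu_a=(1-e_a)\rho_a+c\qquad(a\le k).$$

We call it a *tie law* if it lies in $O$. Its optimal decisions are $1,\dots,k$ and $\perp$. The map $P(e,\rho)$ is affine in $e$ for fixed $\rho$, and affine in $\rho$ for fixed $e$.

The tangent vector $\xi\in E$ with parameters $(\dot e,\dot\rho)$ has coordinates $\dot b_a=\dot b_a'=\rho_a\dot e_a+e_a\dot\rho_a$ and $\dot\nu_a=\dot\rho_a-\dot b_a$, for $a\le k$. Substituting in (8) gives the exact identity

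$$g_a\big(P(e,\rho)+\xi\big)=-\frac{\dot e_a\dot\rho_a}{e_a+\dot e_a}\qquad(a\le k), \tag{9}$$

whenever $P(e,\rho)+\xi\in O$.

The *size* of $\xi$ is $\max_{a\le k}\max(|\dot e_a|,|\dot\rho_a|)$. This is a norm, because $k\ge K-1$ and $\sum_a\dot e_a=0$. Fix a small open ball $\mathcal B$ around the parameters of $P^\circ$, and $\beta>0$, such that $P+\xi\in O$ for every $P\in P(\mathcal B)$ and every tangent vector $\xi$ at $P$ of size at most $2\beta$. None of these choices depends on the surrogate.

### B.2 Flat directions of a convex loss

For a function $\lambda$ on the support, write $\lambda(Q)=\sum_z\lambda_zQ_z$. Call $\lambda$ a *supergradient at $P$* if $\lambda\ge\underline L$ on $\Sigma$, with equality at $P$. The function $\underline L$ is finite and concave, so it is continuous on $\Sigma$.

**Lemma 2.** *For each $P\in\Sigma$, there is a subspace $W\subseteq E$ with $\dim W\ge N-d$ such that every supergradient at $P$ equals $\underline L$ on $(P+W)\cap\Sigma$.*

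*Proof.* Assume $d<N$, since otherwise $W=\{0\}$ works. A finite convex function has the same infimum on $\mathcal S$ as on its relative interior. Exhaust the relative interior by increasing compact convex sets $C_l$. Put $\underline L_l(Q)=\min_{s\in C_l}L(s,Q)$, and let $s_l$ attain this minimum at $P$.

By the subdifferential sum rule, there are $\phi_z\in\partial\ell(s_l;z)$ such that $\langle\sum_zP_z\phi_z,s-s_l\rangle\ge0$ for all $s\in C_l$. Choose a subspace $W_l$ of dimension $N-d$ inside $\{\xi\in E:\sum_z\xi_z\phi_z=0\}$. The same optimality condition holds for each $Q\in(P+W_l)\cap\Sigma$. Hence $\underline L_l=L(s_l,\cdot)$ is affine on that set.

The finite concave functions $\underline L_l$ converge to $\underline L$ pointwise on $\Sigma$, and hence locally uniformly [Rockafellar, 1970, Theorem 10.8]. Along a subsequence, $W_l$ converges to a subspace $W$ of the same dimension. Thus $\underline L$ is affine on $(P+W)\cap\Sigma$.

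For a supergradient $\lambda$ at $P$, the function $\lambda-\underline L$ is affine and nonnegative on this relatively open set, and it vanishes at $P$. It therefore vanishes on the whole set. ∎

**Lemma 3.** *Let $P$ be a tie law and $j\in\{1,\dots,k,\perp\}$. There are laws $P_l\to P$ in $O$ and outputs $s_l$ such that:*

- *$P_l$ differs from $P$ only in $\nu$, and $j$ is its unique optimal decision;*
- *the probability that $\psi(s_l)$ assigns to $j$ tends to one;*
- *$\ell(s_l;\cdot)$ converges to a supergradient $\lambda$ at $P$.*

*Decision $j$ is optimal at every $Q\in\Sigma$ with $\lambda(Q)=\underline L(Q)$. If minima are attained, one may take $s_l=s(P_l)$, and then $\psi(s_l)$ selects $j$ with probability one.*

*Proof.* If $j\le k$, obtain $P_l$ by slightly lowering $\nu_j$. If $j=\perp$, slightly raise $\nu_1,\dots,\nu_k$. By consistency, we can choose $s_l$ with $\mathrm{ex}(s_l,P_l)\le1/l$ whose link gives $j$ probability at least $1-1/l$. The link of an exact minimizer gives it probability one.

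The linear functionals $L(s_l,\cdot)$ dominate $\underline L$, so they are uniformly bounded below on a ball around $P$. Their values at $P_l$ tend to $\underline L(P)$. They are therefore bounded, and a subsequence converges to a supergradient $\lambda$ at $P$.

If $\lambda(Q)=\underline L(Q)$, then $\mathrm{ex}(s_l,Q)\to0$. Consistency then makes $j$ optimal at $Q$. ∎

**Lemma 4.** *At a tie law $P$, every $\xi\in W$ is a tangent vector, and its parameters satisfy $\dot e_a\dot\rho_a=0$ for all $a\le k$.*

*Proof.* By Lemmas 2 and 3, the decisions $1,\dots,k,\perp$ are all optimal on $(P+W)\cap O$. So $g_a=0$ there for $a\le k$.

By (8), $g_a$ is the maximum of two smooth functions that vanish at $P$. Each has a local maximum at $P$ along $\xi$, so each has zero derivative along $\xi$. Subtracting the two derivatives gives $\dot b_a=\dot b_a'$. With $\dot\rho_a=(\dot b_a-\rho_a\dot e_a)/e_a$, either derivative condition reads $\dot\nu_a=\dot\rho_a-\dot b_a$. Thus $\xi$ is tangent. Applying (9) to a small multiple of $\xi$ gives $\dot e_a\dot\rho_a=0$. ∎

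The next lemma is the main step. It finds a law at which a treatment is clearly worse than deferral, although the loss barely penalizes it.

**Lemma 5.** *Let $d<N$ and $P\in P(\mathcal B)$. There are $a\le k$ and a tangent vector $\zeta$, with parameters $(0,\mathbf 1_a)$ or $(\mathbf 1_a-\mathbf 1_j,0)$ for some $j\ne a$, such that the following holds for $0<\epsilon\le\beta$. The law $P'=P+2\epsilon\zeta$ is a tie law, and there is $Q\in O$ with $b=b'$ and*

$$v_a(Q)\le v_\perp(Q)-\beta\epsilon .$$

*Moreover, for any supergradients $\lambda$ at $P$ and $\lambda'$ at $P'$,*

$$\lambda(Q)-\underline L(Q)\le\lambda(P')-\underline L(P'), \tag{10}$$

$$\max\{\lambda(Q),\lambda'(Q)\}-\underline L(Q)\le2\epsilon\,(\lambda-\lambda')(\zeta). \tag{11}$$

*Proof.* Choose $\xi\in W$ of size one. By Lemma 4, after possibly changing the sign of $\xi$, some $a\le k$ has $(\dot e_a,\dot\rho_a)$ equal to $(1,0)$ or $(0,1)$. In the first case, give $\zeta$ the parameters $(0,\mathbf 1_a)$. In the second, give it $(\mathbf 1_a-\mathbf 1_j,0)$. Since $P(e,\rho)$ is affine in each argument, $P'$ is a tie law.

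Set

$$Q=P+\beta\xi+\epsilon\zeta=\tfrac12(P+2\beta\xi)+\tfrac12P'.$$

Then $Q\in O$ and $b=b'$ at $Q$. By (9), $g_a(Q)=-\beta\epsilon/e_a(Q)\le-\beta\epsilon$.

The functions $\Gamma=\lambda-\underline L$ and $\Gamma'=\lambda'-\underline L$ are convex and nonnegative. Lemma 2 gives $\Gamma(P+2\beta\xi)=0$, so $\Gamma(Q)\le\Gamma(P')/2$. This proves (10).

On the segment from $P-2\beta\xi$ to $P+2\beta\xi$, the function $\Gamma'$ is affine and nonnegative. Hence $\Gamma'(P+2\beta\xi)\le2\Gamma'(P)$. Since $\Gamma'(P')=0$, convexity gives $\Gamma'(Q)\le\Gamma'(P)$. Finally,

$$\Gamma(P')+\Gamma'(P)=(\lambda-\lambda')(P'-P)=2\epsilon(\lambda-\lambda')(\zeta),$$

which proves (11). ∎

### B.3 The square-root barrier

*Proof of Theorem 3.* **Part (a).** Take $W$ at $P^\circ$. By Lemma 4, for each $a\le k$ the product of the linear forms $\dot e_a$ and $\dot\rho_a$ vanishes on $W$. So one of the two forms vanishes identically on $W$.

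Let $I$ be the set of $a\le k$ with $\dot e_a\equiv0$. On $W$, the vector $\dot\rho$ is supported in $I$, while $\dot e$ is supported outside $I$ and sums to zero. Hence

$$N-d\le\dim W\le|I|+\max(K-1-|I|,0)\le k.$$

**Part (b).** The continuous function $(e,\rho)\mapsto\underline L(P(e,\rho))$ is concave along each of the finitely many parameter directions listed in Lemma 5. A concave function of one variable has a second-order expansion almost everywhere. By Fubini's theorem, there are $P\in P(\mathcal B)$ and $C>0$ such that

$$2\underline L(P)-\underline L(P+2\epsilon\zeta)-\underline L(P-2\epsilon\zeta)\le C\epsilon^2$$

for all of these directions $\zeta$ and all small $\epsilon$.

Apply Lemma 5 at this $P$. Let $\lambda$ and $s_l$ come from Lemma 3 with $j=a$, and put $\Gamma=\lambda-\underline L$. The left side above equals $\Gamma(P+2\epsilon\zeta)+\Gamma(P-2\epsilon\zeta)$. So (10) gives $\Gamma(Q)\le C\epsilon^2$. For large $l$, therefore,

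$$\mathrm{ex}(s_l,Q)\le2C\epsilon^2\qquad\text{and}\qquad\mathrm{reg}(\psi(s_l),Q)\ge\beta\epsilon/2.$$

Take $\epsilon=\sqrt{x/(2C)}$. ∎

### B.4 The statistical lower bound

We use an elementary fact. If $S$ is centered and $\mathbb ES^4\le\kappa(\mathbb ES^2)^2$ with $\kappa\ge1$, then

$$\mathbb E|S|\ge\sqrt{\mathbb ES^2/\kappa},\qquad\Pr(S\le0)\ge\frac1{4\kappa}. \tag{12}$$

The first bound follows from Hölder's inequality. The second follows from the first and Cauchy–Schwarz, since $\mathbb ES_-=\mathbb E|S|/2$. We take $\kappa=3+8/q_0$ and $J_0=512\kappa^2$.

*Proof of Theorem 4.* **The list.** Apply Lemma 5 at $P=P^\circ$ with $\epsilon=\gamma_1\sqrt{J/n}$, where $\gamma_1\le\beta$ is fixed below. Apply Lemma 3 with $j=a$ at both $P$ and $P'$, using the rule $s(\cdot)$. This gives sequences $P_l$ and $P_l'$, with limiting supergradients $\lambda$ and $\lambda'$.

By Cauchy–Schwarz, the right side of (11) is at most $C_1\epsilon\|\lambda-\lambda'\|_{L^2(Q)}$, where $C_1$ depends only on $K,\Lambda,c$. Treatment $a$ is not optimal at $Q$, so Lemma 3 gives $\lambda(Q)>\underline L(Q)$. By (11), $\lambda\ne\lambda'$.

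For $l$ large enough, put $\lambda_0=\ell(s(P_l);\cdot)$, $\lambda_1=\ell(s(P_l');\cdot)$ and $\sigma=\|\lambda_0-\lambda_1\|_{L^2(Q)}$. Then $\sigma>0$ and

$$\max\{\lambda_0(Q),\lambda_1(Q)\}-\underline L(Q)\le2C_1\epsilon\sigma. \tag{13}$$

The true model is $P_x=Q$ for all $x\in[J]$. The other models are the maps $[J]\to\{P_l,P_l'\}$. Each of them leads the learner to assign $a$ everywhere, and that policy has value at most $V(\pi_\perp)-\beta\epsilon$. The three laws $Q,P_l,P_l'$ lie in $O$ and have $b=b'$. This proves items 1 and 2.

**The empirical comparison.** Let $Z_i=(A_i,Y_i)$, $\lambda_*=\ell(s(Q);\cdot)$ and $\varphi=\lambda_0-\lambda_1$. The best false model takes the smaller empirical loss in each cell $x$. Its total loss minus that of the true model is $U-T$, where

$$U=\sum_i\Big(\frac{\lambda_0+\lambda_1}2-\lambda_*\Big)(Z_i),\qquad T=\frac12\sum_{x=1}^J|S_x|,\qquad S_x=\sum_i\mathbb I_{X_i=x}\,\varphi(Z_i).$$

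It suffices to show that $U<T$ with probability bounded below.

**Bounding $U$.** By (13), $\mathbb EU\le2C_1\gamma_1\sigma\sqrt{nJ}$. Every function on the support is bounded by $q_0^{-1/2}$ times its $L^2(Q)$ norm. Hence $\mathbb E(U-\mathbb EU)^4\le(3+1/q_0)(\operatorname{Var}U)^2$. By (12),

$$\Pr(U\le\mathbb EU)\ge\frac1{4\kappa}.$$

**Bounding $T$.** Since $2\le J\le n$,

$$\operatorname{Var}S_x\ge n\sigma^2\Big(\frac1J-\frac1{J^2}\Big)\ge\frac{n\sigma^2}{2J}\ge\frac{\sigma^2}2.$$

The centered summands of $S_x$ are bounded by $2\sigma/\sqrt{q_0}$, so

$$\mathbb E(S_x-\mathbb ES_x)^4\le3(\operatorname{Var}S_x)^2+\frac{4\sigma^2}{q_0}\operatorname{Var}S_x\le\kappa(\operatorname{Var}S_x)^2.$$

Using $\mathbb E|S_x|\ge\frac12\mathbb E|S_x-\mathbb ES_x|$ and (12), we obtain $\mathbb ET\ge\sigma\sqrt{nJ/(32\kappa)}$.

Replacing $(X_i,Z_i)$ by an independent copy $(X_i',Z_i')$ changes $T$ by at most $(|\varphi(Z_i)|+|\varphi(Z_i')|)/2$. The Efron–Stein inequality therefore gives $\operatorname{Var}T\le n\sigma^2/2$. By Chebyshev's inequality,

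$$\Pr(T<\mathbb ET/2)\le\frac{64\kappa}J\le\frac1{8\kappa}.$$

**Conclusion.** Fix $\gamma_1\in(0,\beta]$ with $2C_1\gamma_1<(128\kappa)^{-1/2}$. With probability at least $1/(8\kappa)$,

$$U\le\mathbb EU<\mathbb ET/2\le T.$$

On this event, every empirical minimizer is a false model. Item 3 follows with $\gamma=\min\{\beta\gamma_1,1/(8\kappa)\}$. ∎
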